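# On the Learnability of Classifiers Built from One-class Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be built by fitting one model to each class separately and assigning a test point to the class whose model scores it highest. Goldberg (2001) asked whether monomials, or any other concept class, separate this way of learning from standard probably approximately correct (PAC) learning. We settle this problem with unconditional lower bounds. First, we adapt a necessary condition from the theory of out-of-distribution detection. Using it, we prove that monomials over $n$ variables require $n^{\Omega(1/\epsilon)}$ examples to reach risk $\epsilon$ in Goldberg's model. We then prove that halfspaces in $\mathbb R^3$ cannot be learned from any finite number of examples, although halfspaces in the plane can. Lastly, we show that every class of finite dual Littlestone dimension $D$ is learnable, with worst-case sample complexity $\epsilon^{-\Theta(D)}$ for small $\epsilon$.

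## 1 Introduction

Most guarantees for supervised classification assume that one algorithm sees the examples of all classes together. Many classifiers are built differently. Each class is given to its own learner, which returns a score function, and the scores are compared only at test time. Generative classifiers and the nearest-neighbor rule have this form. So do continual learning methods that must add a class without revisiting earlier ones (Zając et al., 2023). We call this *class-wise learning*.

Goldberg (2001, 2006) formulated class-wise learning as a restriction of the PAC model. He gave algorithms for several concept classes, including parities and halfspaces in the plane, and for monomials under product distributions. His main open problem was the following.

> *Do monomials, or any other concept class, distinguish class-wise learnability from standard PAC learnability?*

The closest result is due to Long, Servedio and Simon (2007). They obtained a separation in a modified framework, where a learning problem is a specially constructed family of distributions. To our knowledge, the original problem, which concerns a concept class under all distributions, has remained open. The difficulty is that a score need not estimate a density or describe a decision boundary. It can encode anything that helps to win the comparison.

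Our starting point is that each learner is in the position of an out-of-distribution (OOD) detector: it must rank its own data against a class it never sees. Fang et al. (2024) observed that the guarantees of such a detector pass linearly to mixtures of the unseen distributions. They derived impossibility theorems by writing a hard distribution as a mixture of easy ones. We apply this idea to both learners at once.

**Main Results.** We first give a necessary condition on mixtures (Condition 1) and derive two impossibility theorems from it. Theorem 1 answers Goldberg's question for monomials. Theorem 2 shows that for some classes of constant VC dimension, no sample size is enough. In the table, "symmetric" covers Goldberg's requirement that a learner is not told which label its data carry. The other rows hold even if it is told.

| Concept class | Standard sample size | Class-wise sample size |
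|---|---|---|
| Monomials (symmetric) | $\tilde O(n/\epsilon)$ | $n^{\Omega(1/\epsilon)}$ for $n\ge\epsilon^{-8}$ |
| Decision lists or halfspaces on $\{0,1\}^n$ | $\tilde O(n/\epsilon)$ | $n^{\Omega(1/\epsilon)}$ for $n\ge\epsilon^{-8}$ |
| Axis-parallel rectangles in $\mathbb R^2$ (symmetric) | $\tilde O(1/\epsilon)$ | infinite for $\epsilon<1/16$ |
| Halfspaces in $\mathbb R^3$ | $\tilde O(1/\epsilon)$ | infinite for $\epsilon<1/24$ |

We then ask when class-wise learning succeeds. Theorem 3 gives a learner for every class of finite dual Littlestone dimension. Theorem 4 shows that the exponent in its sample size is optimal up to a constant factor.

**Implications and Impacts of Theory.** The lower bounds place no restriction on computation or on the form of the scores. Better one-class models therefore cannot remove the obstacle. Since Goldberg learns halfspaces in the plane, Theorem 2 also identifies three as the first dimension in which class-wise learning of halfspaces fails.

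## 2 Learning Setups

### 2.1 Problem Setting and Concepts

**Domains.** A concept class $\mathcal C$ is a family of subsets of a feature space $\mathcal X$. A *domain* for $\mathcal C$ is a pair $(P_1,P_0)$ of distributions such that $P_1(c)=1$ and $P_0(c)=0$ for some $c\in\mathcal C$. We write $[L]=\{1,\dots,L\}$.

**Problem 1 (Class-wise Learning).** A *learner* with sample size $m\ge1$ is a pair of randomized maps $\mathbf A=(\mathbf A_1,\mathbf A_0)$. The map $\mathbf A_y$ receives a sample from $P_y^m$ and returns a score function $f_y:\mathcal X\to\mathbb R$. The two samples are independent. A test point receives the label with the larger score, and ties are decided by a fair coin.

**Seeds.** Besides their private coins, the two maps may read a common random seed $\omega$, independent of the data. The learner has a *finite seed* if $\omega$ takes finitely many values. Their number may depend on $m$.

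**Risk.** The risk $R_{\mathbf A}(P_1,P_0)$ is the average of the two class-conditional error probabilities, taken over all randomness. The *worst-case risk* on $\mathcal C$ is its supremum over the domains for $\mathcal C$. The learner is *symmetric* if $R_{\mathbf A}(P,Q)=R_{\mathbf A}(Q,P)$ for all $P,Q$.

**Scores without Ties.** To implement the fair coin, attach an independent uniform number in $[0,1]$ to each score and compare lexicographically. We write $F_y(S,x)$ for this augmented score at $x$ when $\mathbf A_y$ is run on $S$. Augmented scores are almost surely distinct.

### 2.2 Learnability

**Definition 1.** A class is *class-wise learnable* if, for every $\epsilon>0$, some finite-seed learner has worst-case risk at most $\epsilon$. A sequence of classes on $\{0,1\}^n$ is *polynomially* class-wise learnable if the sample size can be polynomial in $n$ and $1/\epsilon$.

**Remark.** This model is more permissive than Goldberg's, so our lower bounds apply to his. He runs one algorithm on both classes without revealing the label, which gives a symmetric learner. A PAC guarantee with accuracy and confidence parameters $\epsilon/2$, applied to $(P_1+P_0)/2$, gives risk at most $\epsilon$. If one sample of size $m$ from this mixture is split by label, a seed of $m$ bits simulates the split.

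## 3 Learning in Complement-closed Classes

Let $\overline{\mathcal C}$ consist of the members of $\mathcal C$ and their complements. The following observation lets us work with complement-closed classes throughout.

**Proposition 1.** *A symmetric learner has the same worst-case risk on $\mathcal C$ and on $\overline{\mathcal C}$.*

For monomials and rectangles, a lower bound must use symmetry. If the labels are known, $\mathbf A_1$ can return the indicator of the smallest consistent concept while $\mathbf A_0$ returns the constant $1/2$. For complement-closed classes, our lower bounds do not assume symmetry.

## 4 Impossibility Theorems for Class-wise Learning

### 4.1 A Necessary Condition

**Condition 1 (Mixture Condition).** Let $(P,Q,c)$ be any finitely supported random triple, independent of the learner's randomness, with $c\in\mathcal C$ and $P(c)=1$. Given the triple, draw $x\sim P$, $S\sim P^m$ and $S'\sim Q^m$ independently. Then, for both labels $y$,
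$$\Pr\big[F_y(S,x)<F_{1-y}(S',x)\big]\le 2\epsilon+m\,\mathbb E\,Q(c).$$

**Lemma 1.** *If $\mathcal C$ is complement-closed, every learner with worst-case risk at most $\epsilon$ satisfies Condition 1.*

This is the counterpart of the linear condition of Fang et al. (2024). Each $P$ is almost separated from $Q$, yet after averaging, $x$ can look like an ordinary draw from $Q$. The score learned from $Q$ must then lose on points that look like its own.

In OOD detection, such overlap is already fatal. Here it is not, because the second learner sees $P$ and can assign a higher score. Our constructions therefore make $P$ look, to its own learner, like another copy of $Q$.

### 4.2 Impossibility Theorem for Boolean Classes

A monomial is a conjunction of literals. Its complement is a clause.

**Theorem 1 (Impossibility Theorem for Monomials).** *Let $0<\epsilon\le1/256$ and $n\ge\epsilon^{-4}$. If a learner, with any seed, has worst-case risk at most $\epsilon$ on the monomials and clauses over $\{0,1\}^n$, then*
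$$m\ \ge\ (2n\epsilon^4)^{1/(400\epsilon)}.$$
*The same bound holds for symmetric learners of monomials alone.*

For $n\ge\epsilon^{-8}$ the bound is at least $n^{1/(800\epsilon)}$. At $\epsilon=n^{-1/4}$ it is $2^{n^{1/4}/400}$. Thus monomials, which are PAC learnable in polynomial time, are not polynomially learnable in Goldberg's model. Decision lists and halfspaces contain all monomials and clauses, so they inherit the bound without symmetry.

The proof (Appendix B) places a distribution at each node of a tree. Condition 1 forces the scores of a test point to decrease down the tree. On the other hand, we find two descendants whose scores are conditionally independent and have almost the same law as the score of the root. The root cannot beat both with probability close to one.

### 4.3 Impossibility Theorem for Geometric Classes

Halfspaces may be open or closed, so they form a complement-closed class.

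**Theorem 2 (Impossibility Theorem for Rectangles and Halfspaces).** *For every sample size, every finite-seed learner has worst-case risk*

1. *at least $1/16$ on the axis-parallel rectangles in $\mathbb R^2$ and their complements;*
2. *at least $1/24$ on the halfspaces in $\mathbb R^3$.*

*Finitely supported domains suffice for both bounds. The first bound also holds for symmetric learners of rectangles alone.*

Hence finite VC dimension does not imply class-wise learnability. The second bound extends to every higher dimension by restriction to a subspace.

The proof (Appendix C) passes to a subgrid on which the comparison of scores depends only on the order of the coordinates. We show that a single axis then decides the comparison. We construct pairs of mixtures that agree on that axis but give the test point opposite labels.

## 5 When Class-wise Learning Can Be Successful

The proof of Theorem 2 needs arbitrarily long chains of thresholds. We now consider classes without them.

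**Definition 2 (Rank).** Fix $\mathcal C$. Set $r(\emptyset)=-1$, and let every nonempty $G\subset\mathcal X$ have $r(G)\ge0$. For $j\ge0$, let $r(G)\ge j+1$ if and only if some $c\in\mathcal C$ satisfies $r(G\cap c)\ge j$ and $r(G\setminus c)\ge j$.

The number $r(\mathcal X)$ is the dual Littlestone dimension of $\mathcal C$, also known as Shelah's 2-rank. It is finite exactly when the Littlestone dimension is finite, since both conditions amount to excluding long chains of thresholds (see Alon et al., 2019).

**Theorem 3.** *Let $\mathcal X$ be countable, let $r(\mathcal X)\le D$ for an integer $D\ge1$, and let $0<\epsilon\le1/2$. There is a deterministic learner, using the same map for both classes, whose error probability on each class is at most $\epsilon$ in every domain. Its sample size is $(D/\epsilon)^{O(D)}$.*

The learner covers its sample greedily by sets of increasing rank, and gives higher scores to points covered earlier. In standard learning, the dimension multiplies the sample size. Here it must appear in the exponent.

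**Theorem 4.** *Let $D\ge2$ be even and $0<\epsilon\le1/(8D)$. Let $\mathcal C$ consist of the sets $\{x\in\mathbb N^D:x_i=a\}$ and their complements. Then $r(\mathbb N^D)\le D$, and every learner with worst-case risk at most $\epsilon$, with any seed, has*
$$m\ \ge\ \frac1{4D}\Big\lfloor\frac1{8D\epsilon}\Big\rfloor^{D-1}.$$

For even $D\ge4$ and $\epsilon\le(16D)^{-2}$, this is at least $\epsilon^{-(D-2)/2}$. Theorems 3 and 4 then give the worst-case sample complexity $\epsilon^{-\Theta(D)}$.

## 6 Connecting Theory to Practice

**Generative Classifiers.** Take $f_y$ to be a density estimated from class $y$. Theorem 2 shows that no such estimator gives a distribution-free guarantee for linearly separable data in $\mathbb R^3$. This includes estimators designed purely for classification.

**Distance-based Classifiers.** The nearest-neighbor and nearest-mean rules are class-wise. Our bounds apply to them under every metric and every feature map fixed before the data are seen.

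**Class-incremental Learning.** The bounds cover methods that train an independent model for each new class and predict by the best score, such as that of Zając et al. (2023). They do not cover methods that replay old examples or fit shared parameters on several classes.

## 7 Discussion

**Understanding Unions.** Class-wise learnability is not closed under unions. To learn vertical strips, take the interval spanned by the first coordinates of the sample. Use the score $1/(1+\text{length})$ inside it and $0$ outside. A test point misses the interval of its own class with probability at most $2/(m+1)$. Otherwise it is classified correctly, because the positive interval contains no negative point, and a negative interval containing a positive point is strictly longer than the positive interval. Horizontal strips are learned in the same way. Yet the proof of Theorem 2(1) uses only these two kinds of strips and their complements.

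**Scope of the Bounds.** The grid in Theorem 2 comes from Ramsey's theorem, so its coordinates are extremely large. That proof also needs the seed to be finite. Theorem 1 has neither limitation. It does not, however, exclude a sample size polynomial in $n$ whose degree depends on $\epsilon$. The learner in Theorem 3 is not claimed to be computationally efficient.

## 8 Related Work

**Generative and Discriminative Learning.** Ng and Jordan (2001) compare naive Bayes with logistic regression. Palmer and Goldberg (2006) bound the risk when the class distributions are estimated accurately. Long et al. (2007) rule out all generative learners for a constructed family of distributions. Our separations hold for standard concept classes that are efficiently PAC learnable under every distribution.

**OOD Detection Theory.** The mixture argument comes from Fang et al. (2024). Garov and Chaudhuri (2025) show that OOD detection can be impossible even at VC dimension one. Kim et al. (2023) derive the learnability of class-incremental learning from an assumption that OOD detection is learnable. Learning from positive examples alone is studied by Natarajan (1987) and Ben-David et al. (2026). Lower bounds for one learner do not carry over to two. For example, complements of singletons cannot be learned from positive examples, but they have rank one and fall under Theorem 3.

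**Techniques.** Alon et al. (2019) use Ramsey's theorem to reduce a learner to order comparisons. Lemma 4 is related to the lexicographic Ramsey theorem of Fishburn and Graham (1993). Lemma 2 uses the stretched grid of Bukh et al. (2011). The planted routes in Appendix B resemble the spine construction of Lyons et al. (1995). Limits on how often a random sequence can descend were studied by Trotter and Winkler (1998). The covering in Theorem 3 is in the spirit of stable regularity (Malliaris and Shelah, 2014).

## 9 Conclusions and Future Works

Class-wise learning is strictly weaker than PAC learning, and monomials witness the gap. Finite Littlestone dimension suffices for class-wise learnability, while finite VC dimension does not. Intervals show that the former condition is not necessary. It remains to characterize the learnable classes, and to decide whether $n^{O(1/\epsilon)}$ examples suffice for monomials.

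## Appendix A. Proofs of Proposition 1 and Lemma 1

**Proof of Proposition 1.** If $(P,Q)$ is a domain for $\overline{\mathcal C}$, then $(P,Q)$ or $(Q,P)$ is a domain for $\mathcal C$. A symmetric learner has the same risk on both. ∎

**Proof of Lemma 1.** Both sides of the inequality are linear in the law of the triple, so we may fix the triple. If $Q(c)=1$, the bound is trivial. Otherwise let $Q'$ be $Q$ conditioned on $\mathcal X\setminus c$. Giving label $y$ to $P$ and label $1-y$ to $Q'$ defines a domain, witnessed by $c$ or its complement. When $S'\sim(Q')^m$, the event in Condition 1 is an error on class $y$, so it has probability at most $2\epsilon$. The total variation distance between $Q^m$ and $(Q')^m$ is at most $mQ(c)$. ∎

## Appendix B. Proof of Theorem 1

Let $k$ be the largest even integer with $k\le1/(32\epsilon)$, and set
$$J=\Big\lfloor\tfrac13\log_2(n\epsilon^4)\Big\rfloor+4,\qquad w=kJ.$$
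The assumptions on $\epsilon$ and $n$ give
$$k\ge8,\qquad k-2\ge\frac1{64\epsilon},\qquad J\ge4,\qquad k^4\,8^J\le\frac n{256}.\tag{1}$$
We derive a contradiction from
$$m\le2^{(k-2)(J-1)/2}.\tag{2}$$
This suffices, because $J-1\ge\frac13\log_2(64n\epsilon^4)$, so the right side of (2) is at least $(64n\epsilon^4)^{1/(384\epsilon)}$. The claim for symmetric learners then follows from Proposition 1.

**Patterns.** Fix $\lfloor n/w\rfloor\ge n/(2w)$ disjoint *blocks* of $w$ coordinates. A *pattern* is a block together with a string in $\{0,1\}^w$. We identify it with the monomial requiring that string on that block.

**Routes.** Let $\mathcal T_j$ be the complete binary tree with depths $0,\dots,kj-1$. An internal node is a *fork* if its depth is $k-1$ modulo $k$. A *route* from a node $u$ is a random subtree grown downwards from $u$. At a fork it takes both children. At any other internal node it takes one child, independently and uniformly.

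A route in $\mathcal T_{J+1}$ has fewer than $k2^{J+1}$ nodes. A route from the root contains each of the $2^{kJ}$ nodes of depth $kJ$ with probability $2^{-(k-1)J}$. Hence two independent routes from the root satisfy
$$\Pr[\text{they share a node of depth }kJ]\le2^{-(k-2)J}.\tag{3}$$

**Distributions.** Given a pattern $T_u$ at every node, define $P_u$ as follows. Draw a uniform string in $\{0,1\}^n$ and an independent route from $u$. Write the patterns of the route onto the string, deepest first and from left to right within each depth. Later writes replace earlier ones. Thus $P_u(T_u)=1$, and $P_u$ depends only on the patterns in the subtree of $u$.

**The planted experiment on $\mathcal T_j$.** Draw a uniform $x\in\{0,1\}^n$ and an independent route $\sigma$ from the root. Give every node an independent uniform block. A node on $\sigma$ copies its string from $x$. Every other node gets an independent uniform string.

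Given the patterns, draw independent samples $S_u\sim P_u^m$. Draw one seed $\omega$. Let $Z_u=F_y(S_u,x)$, where $y$ is the parity of the depth of $u$. All runs use $\omega$ and fresh private coins.

We run this experiment on $\mathcal T_{J+1}$. The route $\sigma$ has one node at each of the depths $0,\dots,k-1$, and two nodes $v',v''$ at depth $k$. We bound
$$p=\Pr\big[Z_{\rm root}<\max(Z_{v'},Z_{v''})\big]$$
from both sides.

**Step 1. Scores decrease along the route.** Fix a node $u$ of depth less than $k$, and condition on $u\in\sigma$. Consider the joint law of $x$ and the patterns in the subtree of $u$. We compare it with the *reference law*, in which these patterns are independent and uniform and then $x\sim P_u$.

The route from $u$ and the blocks have the same distribution in both laws. Fix them, and suppose that the blocks on the route are distinct. Then, in both laws, $x$ is uniform, the strings on the route are restrictions of $x$, and the other strings are independent and uniform. So the total variation distance is at most the probability of a repeated block on the route. By (1) and $J\le2^J$, this is at most
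$$\frac{(k2^{J+1})^2}{2}\cdot\frac{2w}n=\frac{4k^3J4^J}n\le\frac1{64k}.$$

Let $v$ be a child of $u$. Under the reference law, $T_u$ is independent of $P_v$, so $\mathbb E\,P_v(T_u)=2^{-w}$. Lemma 1, applied to $(P_u,P_v,T_u)$, gives $\Pr[Z_u<Z_v]\le2\epsilon+m2^{-w}$ under that law. In the planted experiment, therefore,
$$\Pr[Z_u<Z_v\text{ for some child }v\mid u\in\sigma]\le\frac1{64k}+4\epsilon+2m2^{-w}.$$
If this event fails at all $k$ top nodes of $\sigma$, then $Z_{\rm root}>\max(Z_{v'},Z_{v''})$. Since $m\le2^{w/2}$ and $w\ge4k$, a union bound gives
$$p\le\frac1{64}+4k\epsilon+2k2^{-2k}\le\frac{10}{64}.\tag{4}$$

**Step 2. The height of the tree is invisible.** Fix $x$ and $\omega$. Let $\lambda_j$ be the conditional law of $Z_{\rm root}$ in the planted experiment on $\mathcal T_j$. We claim that
$$\mathrm{TV}(\lambda_{J+1},\lambda_J)\le1/64.\tag{5}$$

In the experiment on $\mathcal T_{J+1}$, consider $\sigma$ and the $m$ routes used to draw $S_{\rm root}$. These $m+1$ routes are independent. By (2) and (3), the probability that two of them share a node of depth $kJ$ is at most
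$$m^22^{-(k-2)J}\le2^{-(k-2)}\le1/64.$$

Fix routes for which this does not happen, and fix all patterns at depths less than $kJ$. At depths $kJ$ and greater, the $m$ sample routes avoid $\sigma$ and one another. The patterns they meet there are therefore independent and uniform. Writing such patterns onto independent uniform strings leaves the strings independent and uniform. So $S_{\rm root}$ has the same conditional law as if these depths were deleted. Deleting them gives the planted experiment on $\mathcal T_J$, which proves (5).

**Step 3. The root cannot beat both descendants.** Fix $x$ and $\omega$. Given the top $k$ nodes of $\sigma$, the subtrees of $v'$ and $v''$ are independent planted experiments on $\mathcal T_J$ with this $x$. Their roots use $\mathbf A_0$, because $k$ is even. Hence $Z_{v'}$ and $Z_{v''}$ are conditionally independent with law $\lambda_J$.

Augmented scores have no atoms, so there is an upward-closed set $U$ of scores with $\lambda_J(U)=1/2$. The maximum of $Z_{v'}$ and $Z_{v''}$ lies in $U$ with probability $3/4$. By (5), $Z_{\rm root}\notin U$ with probability at least $1/2-1/64$. Both events occur with probability at least $15/64$, and together they imply $Z_{\rm root}<\max(Z_{v'},Z_{v''})$. Averaging over $x$ and $\omega$ gives $p\ge15/64$, which contradicts (4). ∎

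## Appendix C. Proof of Theorem 2

Let $d=2$ for the first claim and $d=3$ for the second. Suppose that the risk is at most $\epsilon$ on every finitely supported domain. We prove that $\epsilon\ge1/(8d)$.

The *type* of a tuple of points in $\mathbb R^d$ is the list of the $d$ permutations that sort it along the axes, with ties broken by index. A *configuration* $(x,S,S')$ consists of a test point, a sample for $\mathbf A_1$ and a sample for $\mathbf A_0$. It is *generic* if its $2m+1$ coordinates on each axis are distinct.

We need three lemmas and the following result.

**Product Ramsey Theorem** (Graham et al., 1990). *For all positive integers $d,s,N,K$ there is $M$ with the following property. If the $d$-tuples of $s$-element subsets of $[M]$ are colored with $K$ colors, then there are $H_1,\dots,H_d\subset[M]$ of size $N$ such that all tuples $(E_1,\dots,E_d)$ with $E_a\subset H_a$ have the same color.*

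**Lemma 2.** *For every $M$ there is an injection $\phi:[M]^d\to\mathbb R^d$ under which the following sets, for $s,t\in[M]$, are preimages of concepts:*

- *for $d=2$, the strips $\{i:s\le i_b\le t\}$;*
- *for $d=3$, the sets $\{i:i_b\ge s,\ i_{b'}\le t\}$ with $b<b'$.*

**Proof.** For $d=2$, use the identity. For $d=3$, put $B=M+1$ and apply $\phi_1(j)=j$, $\phi_2(j)=B^j$ and $\phi_3(j)=B^{Bj}$ to the three coordinates. For $b<b'$, consecutive values of $\phi_{b'}$ have ratio greater than $\max\phi_b$. Consider the halfspace
$$\phi_{b'}(i_{b'})\le\phi_{b'}(t)\,\big(\phi_b(i_b)-\phi_b(s)+1\big).$$
If $i_b<s$, the right side is nonpositive and the inequality fails. If $i_b\ge s$, the bracket lies in $[1,\max\phi_b]$, so the inequality holds exactly when $i_{b'}\le t$. ∎

**Lemma 3.** *For every finite-seed learner and every $\eta>0$, there is a finite-seed learner without private coins whose probability of predicting $1$ differs by at most $\eta$ on every configuration.*

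**Proof.** Fix the configuration and the seed. Let $q_1,q_0$ be the quantile functions of the two real scores. The probability of predicting $1$ is
$$\int_0^1\!\!\int_0^1\frac{1+\operatorname{sign}(q_1(u)-q_0(u'))}2\,du\,du'.$$
The integrand lies in $[0,1]$ and is monotone in each variable. Restricting $u$ and $u'$ to the midpoints of $\lceil2/\eta\rceil$ equal intervals therefore changes the average by at most $\eta$. Add these two discrete variables to the seed, and output the scores $q_1(u)$ and $q_0(u')$. Each depends only on the seed, the test point and its own sample. ∎

**Lemma 4 (One Axis Decides).** *Let $V\subset\mathbb R$ have at least $4m+1$ elements. Suppose that real functions $f,g$ satisfy*
$$\operatorname{sign}\big(f(S,x)-g(S',x)\big)=\Phi(x,S,S')$$
*on all generic configurations in $V^d$, where $\Phi$ depends only on the type. Then there are maps $\alpha,\beta$ from types to axes with the following property. Fix the type $\tau$ of $(x,S)$ and the type $\tau'$ of $(x,S')$. Then $\Phi$ is determined by the order on axis $\alpha(\tau)$, and also by the order on axis $\beta(\tau')$. In particular, it is constant if $\alpha(\tau)\ne\beta(\tau')$.*

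**Proof.** Extend $\Phi$ to all generic real configurations through their types. An *exchange* on axis $a$ swaps, in the order on that axis, an entry of $S$ with an adjacent entry of $S'$. It preserves $\tau$ and $\tau'$. Any two orders on an axis that are compatible with $\tau$ and $\tau'$ are connected by exchanges: repeatedly swap an adjacent pair on which they disagree.

Call $a$ *active* for $\tau$ if an exchange on axis $a$ changes $\Phi$ in some configuration where $(x,S)$ has type $\tau$. To define $\alpha$, it suffices to show that at most one axis is active for $\tau$.

Suppose that $a\ne b$ are both active. Applying increasing bijections to the axes, we may assume that the two witnesses are $(x,S,S')$ and $(x,S,S'')$, with the same $x$ and $S$. Let $s_{i,a}$ and $s_{j,b}$ be the entries of $S$ involved in the two exchanges. Slide the adjacent entry of $S'$ onto $s_{i,a}$, and the adjacent entry of $S''$ onto $s_{j,b}$. Each configuration now has exactly one tie.

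Move both $s_{i,a}$ and $s_{j,b}$ by small nonzero amounts. Against $S'$, the value of $\Phi$ depends only on the direction in which $s_{i,a}$ moves, and the two directions give different values. Against $S''$, the same is true of $s_{j,b}$. The directions can be chosen independently. So there are perturbations $S_1,S_2$ of $S$ with
$$\Phi(x,S_1,S')>\Phi(x,S_2,S'),\qquad\Phi(x,S_1,S'')<\Phi(x,S_2,S'').$$
These involve at most $4m+1$ points, which we can move into $V^d$ while preserving all orders and equalities. The first inequality then gives $f(S_1,x)>f(S_2,x)$, and the second gives the reverse. This contradiction establishes $\alpha$.

The same argument with the samples interchanged gives $\beta$. The last claim holds because the orders on different axes can be varied independently. ∎

**Proof of Theorem 2.** Fix $\eta>0$ and an integer $L\ge4m+1$. Replace the learner by that of Lemma 3.

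**Step 1. Passing to a subgrid.** Take $M$ large, and pull the learner back to $[M]^d$ by Lemma 2. A generic configuration is determined by its type and its $d$ sets of coordinates. Color each $d$-tuple of $(2m+1)$-element sets by the signs of the score difference, listed over all seeds and all types. The number of colors does not depend on $M$. The Product Ramsey Theorem thus gives a subgrid of side $L(L+1)$ on which, for each seed, the sign depends only on the type.

Relabel each side of the subgrid increasingly by
$$V=\Big\{t+\frac j{L+1}:\ t\in[L],\ 0\le j\le L\Big\}.$$
Lemma 4 gives maps $\alpha,\beta$ for each seed.

**Step 2. Separable pairs.** For an axis $a$, let $\mu_a$ be the following distribution on $[L]^d$. Coordinate $a$ is uniform, and all other coordinates equal one independent uniform value. For $t\in[L]$, put
$$W_{a,t}=\{x\in V^d:\ t<x_b<t+1\text{ for all }b\ne a\}.$$
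Some concept contains $W_{a,t}$ and has $\mu_a$-measure zero. For $d=2$, use the strip $W_{a,t}$ itself. For $d=3$, use $\{x_b>t,\ x_{b'}<t+1\}$, where $b<b'$ are the axes other than $a$. Under $\mu_a$ these two coordinates equal the same integer, so this set has measure zero.

**Step 3. Twin mixtures.** For each axis $a$ we define two experiments. Each draws $z_0,\dots,z_m$ from $\mu_a$ and $z'_0,\dots,z'_m$ from some $\mu_{a'}$, and specifies a set $I$ of axes.

- In the *nested* experiment, $a'=1$, all vectors are independent, and $I=[d]$.
- In the *interleaved* experiment, $a'=a$ and $I=[d]\setminus\{a\}$. We draw all vectors independently and then reset coordinate $a$ of $z'_0$ to equal that of $z_0$.

Let $z\triangleright z'$ have coordinates $z'_b+z_b/(L+1)$ for $b\in I$, and $z_b$ for $b\notin I$. Each experiment produces two twin configurations, with $i$ ranging over $[m]$:

| True label | $x$ | $S$ | $S'$ |
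|---|---|---|---|
| 1 | $z_0\triangleright z'_0$ | $(z_i\triangleright z'_0)_i$ | $(z'_i)_i$ |
| 0 | $z'_0\triangleright z_0$ | $(z_i)_i$ | $(z'_i\triangleright z_0)_i$ |

In the first twin, condition on the coordinates of $z'_0$ in $I$. Then $x$ and the points of $S$ are independent draws from one distribution supported on some $W_{a',t}$. Independently, $S'\sim\mu_{a'}^m$. By Step 2, the twin is a mixture of finitely supported domains. Lemma 1 for the original learner, together with Lemma 3, bounds its error probability by $2\epsilon+\eta$. The second twin is treated in the same way, conditioning on the coordinates of $z_0$ in $I$.

**Step 4. Some twins receive the same prediction.** Let $E$ be the event that no two of the $2m+2$ vectors agree on any axis, apart from the agreement imposed in the interleaved experiment. It fails with probability at most $\rho=d\binom{2m+2}2/L$.

Let $\tau$ be the type of $(z_0,\dots,z_m)$, and $\tau'$ that of $(z'_0,\dots,z'_m)$. On $E$, both twins are generic. In both, $(x,S)$ has type $\tau$ and $(x,S')$ has type $\tau'$, because a number in $(t,t+1)$ compares with every integer other than $t$ exactly as $t$ does. In the interleaved experiment, the twins also have identical coordinates on axis $a$.

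By Lemma 4, on $E$ the twins have the same sign in each of these cases:

- the experiment is nested and $\alpha(\tau)\ne\beta(\tau')$;
- the experiment is interleaved and $\alpha(\tau)=a$.

When the signs agree, the two conditional error probabilities sum to one.

Fix the seed. Let $\tau_a$ be the type of $m+1$ independent draws from $\mu_a$, and let $\tau'$ be an independent type drawn likewise from $\mu_1$. For $a=\beta(\tau')$, either $\alpha(\tau_a)\ne\beta(\tau')$ or $\alpha(\tau_a)=a$. Therefore
$$\sum_{a=1}^d\Big(\Pr[\alpha(\tau_a)\ne\beta(\tau')]+\Pr[\alpha(\tau_a)=a]\Big)\ge1.$$
Summing the errors of all $4d$ twins and averaging over the seed gives
$$4d(2\epsilon+\eta)\ge1-2d\rho.$$
Letting $L\to\infty$ and $\eta\to0$ yields $\epsilon\ge1/(8d)$. The claim for symmetric learners follows from Proposition 1. ∎

## Appendix D. Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

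For $-1\le j\le D$, let $\mathcal G_j$ consist of the sets of rank at most $j$ that are intersections of at most $D-j$ members of $\overline{\mathcal C}$. Call these sets *cells*. Then $\mathcal G_D=\{\mathcal X\}$, and $\mathcal G_{-1}$ has no nonempty member. For $j\ge0$, Definition 2 gives
$$G\in\mathcal G_j,\ c\in\overline{\mathcal C}\quad\Longrightarrow\quad G\cap c\in\mathcal G_{j-1}\ \text{ or }\ G\setminus c\in\mathcal G_{j-1}.\tag{6}$$

**The learner.** Put $\theta=\epsilon/(4(D+1))$ and $\gamma_j=\theta^{D+1-j}$. Process the levels $j=0,\dots,D$ in order. While some cell in $\mathcal G_j$ contains at least $\gamma_jm$ uncovered sample points, counted with multiplicity, select one by a fixed rule and mark its points as covered. The score of $x$ is $-j$, where $j$ is the lowest level of a selected cell containing $x$. If there is no such cell, the score is $-(D+1)$.

At most $1/\gamma_j$ cells are selected at level $j$, and at most $1/\gamma_0$ in total. We bound the error on class $1$ in a domain witnessed by $c$. The argument for class $0$ is the same, with $c$ complemented.

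**Step 1. The positive learner covers most of every cell.** Let $U_j$ be the union of the cells it selects at levels at most $j$, with $U_{-1}=\emptyset$. By the stopping rule, $G\setminus U_j$ has empirical mass below $\gamma_j$ for every $G\in\mathcal G_j$.

A shattered set of $2^j$ points can be halved $j$ times, so it has rank at least $j$. Hence $\mathcal C$ has VC dimension less than $2^{D+1}$. By Sauer's lemma, the sets obtained from a cell by removing at most $1/\gamma_0$ cells have VC dimension $h=\mathrm{poly}(2^D,1/\gamma_0)$.

With $O((h+\log(1/\epsilon))/\gamma_0^2)$ examples, all their empirical masses are within $\gamma_0$ of the true masses, except with probability $\epsilon/2$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). This sample size is $(D/\epsilon)^{O(D)}$. On the good event,
$$P_1(G\setminus U_j)\le2\gamma_j\qquad\text{for all }0\le j\le D,\ G\in\mathcal G_j.\tag{7}$$

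**Step 2. Negative cells meet the concept in cells of lower level.** Let the negative learner select $G$ at level $j$. Its sample avoids $c$, so at that moment $G\setminus c$ contains at least $\gamma_jm$ uncovered points. Then $G\setminus c\notin\mathcal G_{j-1}$. For $j=0$ this holds because the set is nonempty. For $j\ge1$, level $j-1$ would otherwise not have ended. By (6), $G\cap c\in\mathcal G_{j-1}$.

**Step 3. Summing the errors.** Suppose that $x\in c$ and $f_1(x)\le f_0(x)$. Then either $x\notin U_D$, or $x\in(G\cap c)\setminus U_{j-1}$ for a cell $G$ selected by the negative learner at some level $j$. For $j=0$ the latter set is empty. By (7), such points have total $P_1$-mass at most
$$2\gamma_D+\sum_{j=1}^D\frac{2\gamma_{j-1}}{\gamma_j}=2(D+1)\theta=\frac\epsilon2.$$
Adding the failure probability of (7) completes the proof. ∎

### D.2 Proof of Theorem 4

A set on which at most $j$ coordinates vary has rank at most $j$. This follows by induction, since one side of any nontrivial split fixes another coordinate. So $r(\mathbb N^D)\le D$.

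Put $K=\lfloor1/(8D\epsilon)\rfloor$, let $q$ be a large integer, and number the coordinates $0,\dots,D-1$. Take the complete $K$-ary tree with depths $0,\dots,2D-1$. Each node of depth $l$ holds a symbol in $[q]$ for coordinate $l\bmod D$. For a node $u$ of depth at most $D$, let $P_u$ be the law of the point read along a uniform downward path of $D$ nodes starting at $u$.

Draw a uniform $x\in[q]^D$ and an independent uniform path $v_0,\dots,v_{2D-1}$ from the root. The nodes of this path copy their symbols from $x$. All other symbols are independent and uniform. Define the samples $S_u$ and the scores $Z_u$ as in Appendix B.

Given $x$, the top $D$ levels and the subtree of $v_D$ are independent and identically distributed. Since $D$ is even, $Z_{v_0}$ and $Z_{v_D}$ are independent and identically distributed given $x$ and the seed. Thus
$$\Pr[Z_{v_0}<Z_{v_D}]=1/2.$$

Fix $l<D$ and condition on $v_l=u$. Replace the symbol at $v_{l+D}$ by a fresh uniform symbol. This changes neither $x$ nor $S_u$. It changes the sample of a child of $u$ only if one of the $m$ paths drawn from $v_{l+1}$ ends at $v_{l+D}$, which has probability at most $mK^{1-D}$.

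After the replacement, the symbols in the subtree of $u$ at depths $l,\dots,l+D$ are independent and uniform, and given them $x\sim P_u$. Let $c$ be the concept fixing coordinate $l$ to the symbol of $u$. Then $P_u(c)=1$, and $\mathbb E\,P_v(c)=1/q$ for each child $v$. Lemma 1 and a union bound over the $K$ children give
$$\Pr[Z_{v_l}<Z_{v_{l+1}}]\le K(2\epsilon+m/q)+mK^{1-D}.$$

If $Z_{v_0}<Z_{v_D}$, then one of these $D$ events occurs. Summing over $l$ and letting $q\to\infty$,
$$\frac12\le2DK\epsilon+DmK^{1-D}\le\frac14+DmK^{1-D}.$$
Hence $m\ge K^{D-1}/(4D)$. ∎
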